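# Valid Testing via Approximated Information Criteria: An Exact Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIC method of Su et al. (2016) minimizes a smoothed BIC. It is meant both to correct wrong signs in the maximum likelihood estimate and to supply significance tests that need no adjustment for selection. We ask for which designs it does either, and find that one design index $\eta_j$ governs both, in opposite directions. In linear regression with a sufficiently sharp dent function, the worst-case size of the MIC test of $\beta_j=0$ tends to 0 if $\eta_j<1$ and to 1 if $\eta_j>1$. BIC can reverse the sign of the $j$th coefficient if and only if $\eta_j>1$, and in that case no selection-consistent dent function gives a valid test. We also find the exact polynomial rate of the size in generalized linear models. The results rest on a finite-sample identity for subadditive penalties, including BIC, SCAD, MCP and every version of MIC. It gives a necessary and sufficient design condition for avoiding false selections, with no assumption on signal strength.

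## 1 Introduction

Consider a generalized linear model (GLM) with $n$ observations, $p$ standardized predictors and log-likelihood $L(\beta)$. Best subset selection by BIC minimizes $-2L(\beta)+\lambda\|\beta\|_0$ with $\lambda=\ln n$. The Minimum approximated Information Criterion (MIC) of Su et al. (2016) replaces this by

$$
\min_{\gamma}\ -2L(\beta)+\lambda\sum_{k=1}^p w(\gamma_k),\qquad \beta_k=\gamma_k w(\gamma_k). \tag{1.1}
$$

Here $w$ is a *unit dent function*: it is continuous, even and nondecreasing on $[0,\infty)$, vanishes only at 0, and tends to 1. The recommended choice is $w(\gamma)=\tanh(a_n\gamma^2)$. The MIC test rejects $\beta_j=0$ when

$$
W_j=\sqrt n\,\tilde\gamma_j\big/\{H_n(\tilde\gamma)^{-1}\}_{jj}^{1/2}
$$

exceeds the two-sided normal critical value $c_\alpha$ in absolute value, where $\tilde\gamma$ solves (1.1) and $H_n=-\nabla^2L/n$.

Su et al. attach two benefits to this reparameterization. Unlike the nonnegative garrote, it allows a coefficient to take the opposite sign to its maximum likelihood estimate. It also yields the test above, which they describe as free of post-selection problems. Both appear in their diabetes example, where the coefficient of `hdl` changes from positive to negative and is declared significant.

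For which designs can MIC reverse a sign, and for which is its test valid whatever the other coefficients are? Leeb and Pötscher (2005) showed that pointwise asymptotics cannot settle the second kind of question. Their general warning does not identify the good designs.

For the LASSO, the absence of false selections is characterized by the irrepresentable condition (Zhao and Yu, 2006; van de Geer and Bühlmann, 2009). The same condition governs greedy selection (Tropp, 2004; Soussen et al., 2013). Nonconvex methods are known to dispense with it when the signal is strong enough (Zhang and Zhang, 2012; Loh and Wainwright, 2017; Guo et al., 2020; Zhang et al., 2026).

The closest work we know is Zhu and Wu (2021). They characterize the absence of false discoveries in size-constrained subset selection, up to constants, by a margin that depends on the unknown $\beta$. Their results allow $p>n$, whereas ours need full column rank. We know of no earlier exact condition on the design alone for BIC or concave penalties. Sign changes under deletion of regressors go back at least to Leamer (1975). For the LASSO, diagonal dominance of the inverse Gram matrix gives monotone paths and hence excludes sign changes (Duan et al., 2012).

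In this article we find the exact condition. Let $G$ be the correlation matrix of the predictors, and let $\theta$ be the coefficient vector in the regression of predictor $j$ on the others. The index is

$$
\eta_j=\max\big\{\theta^\top c:\ c_T^\top G_{TT}^{-1}c_T\le |T|\ \text{ for every nonempty } T\not\ni j\big\}. \tag{1.2}
$$

Keeping only the constraints with $|T|=1$ gives the LASSO index $\|\theta\|_1$. We show that these two indices are the extremes over all subadditive penalties. We also treat any number of null variables simultaneously.

Section 2 develops the finite-sample theory, and Section 3 applies it to the MIC test. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 False Selections and Sign Reversals

This section concerns the Gaussian linear model with unit error variance. The matrix $G=X^\top X/n$ is positive definite with unit diagonal. Write $\langle u,v\rangle=u^\top Gv$ and $\|u\|^2=\langle u,u\rangle$, and let $z=\sqrt n\,\hat\beta$ be the scaled least squares estimate. On the scale $b=\sqrt n\,\beta$, penalized likelihood minimizes

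$$
F_z(b)=f(b)-2\langle z,b\rangle,\qquad f(b)=\|b\|^2+\sum_k\rho(b_k).
$$

Throughout, "minimizer" means global minimizer.

### 2.1 Subadditive Penalties

**Definition.** A penalty $\rho:\mathbb R\to[0,\infty)$ is *admissible* if it is even, lower semicontinuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(s+t)\le\rho(s)+\rho(t)$. Its *threshold* is

$$
\tau=\inf_{s>0}\frac{s^2+\rho(s)}{2s}.
$$

The $\ell_0$ penalty $\lambda\mathbf 1\{s\ne0\}$ is admissible with $\tau=\sqrt\lambda$. The LASSO penalty $2\tau|s|$, SCAD and MCP are also admissible. A smooth dent such as $\tanh(as^2)$ is not, but the reparameterization repairs this.

**Proposition 2.1.** *For every unit dent function, the penalty defined by $\rho\{\sqrt n\,\gamma w(\gamma)\}=\lambda w(\gamma)$ is admissible. Every minimizer of (1.1) satisfies, for each $j$, either $\tilde\gamma_j=0$ or $\sqrt n\,|\tilde\gamma_j|\ge\sqrt\lambda/2$.*

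Put $\sigma_j=(G^{-1})_{jj}^{-1/2}$, so that $W_j=\sigma_j\sqrt n\,\tilde\gamma_j$. Once $\sigma_j\sqrt\lambda>2c_\alpha$, the MIC test therefore rejects exactly when variable $j$ is selected, whatever the dent. Its validity is a question about false selections.

### 2.2 An Exchange Identity

Fix a proper subset $S\subset\{1,\dots,p\}$. Let $V_S$ be the space of vectors supported on $S$, let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $V_S$, and let $Q$ be the complementary projection. The symbol $\xi$ always denotes a random vector taking finitely many values in $V_S$. The convex envelope of $f$ on $V_S$ is

$$
f_S(u)=\inf\{Ef(\xi):E\xi=u\}.
$$

For $v\in V_{S^c}$, define

$$
M_z(v)=\min_{u\in V_S}F_z(u+v),\qquad \Delta(v)=f(v)-f_S(Pv),
$$

and set

$$
\kappa_S=\inf_{0\ne v\in V_{S^c}}\frac{\Delta(v)}{2\|Qv\|}.
$$

The difference $M_z(v)-M_z(0)$ is the net cost of giving the null variables the coefficients $v$. It involves two nonconvex minimizations, but its worst case has a closed form.

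**Theorem 2.2.** *Let $\rho$ be admissible.*

*(i) For all $v\in V_{S^c}$ and $r\perp V_S$,*

$$
\min_{z:\,Qz=r}\{M_z(v)-M_z(0)\}=\Delta(v)-2\langle r,v\rangle. \tag{2.1}
$$

*(ii) If $\|Qz\|<\kappa_S$, every minimizer of $F_z$ lies in $V_S$. For every $t\ge0$ with $t>\kappa_S$, there is a $z$ with $\|Qz\|=t$ at which no minimizer lies in $V_S$.*

*(iii) $F_z$ has a minimizer in $V_S$ for every $z\in V_S$ if and only if $\kappa_S\ge0$.*

Data with $z\in V_S$ behave like noise-free data from model $S$. Thus $\kappa_S\ge0$ is the exact irrepresentable condition for $\rho$, and a positive $\kappa_S$ is the exact amount of noise that is tolerated. In that case,

$$
\sup_{\beta\in V_S}\Pr\nolimits_\beta(\text{a variable outside } S \text{ is selected})\le\Pr(\chi^2_{p-|S|}\ge\kappa_S^2). \tag{2.2}
$$

For the LASSO, $f$ is convex and $\Delta(v)=\|Qv\|^2+2\tau(\|v\|_1-\|Pv\|_1)$. The condition reduces to the familiar $\max_{j\notin S}\|Pe_j\|_1\le1$, where $e_j$ is the $j$th coordinate vector.

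When $S=\{j\}^c$, write $\kappa_j$ for $\kappa_S$. Then $Pe_j=\theta$ and $\|Qe_j\|=\sigma_j$, and $t_j=\sigma_jz_j$ is the full-model Wald statistic.

**Theorem 2.3.** *Let $\rho$ be admissible. Every minimizer with $b_j\neq0$ satisfies*

$$
\operatorname{sgn}(b_j)\,t_j\ge\kappa_j .
$$

*Hence no sign reversal occurs in coordinate $j$ if $\kappa_j\ge0$. If $\kappa_j<0$, there is a nonempty open set of $z$ on which every minimizer has $b_jz_j<0$.*

A method can thus reverse the sign of a coefficient exactly when it can be forced to select that variable from noise-free data in which the variable is absent.

### 2.3 The Condition for Information Criteria

For $u\in V_S$ and $k>0$, define

$$
\|u\|_{(k)}^2=\inf\{E\|\xi\|^2:\ E\xi=u,\ E\|\xi\|_0\le k\},
\qquad
\eta_S=\max_{0\ne v\in V_{S^c}}\frac{\|Pv\|_{(\|v\|_0)}}{\|v\|}.
$$

For orthonormal predictors and integer $k$, the first quantity is the squared $k$-support norm of Argyriou et al. (2012). Wei et al. (2022) study the underlying convex hull for general $G$ as a tool for integer programming. The inequality $\eta_S<1$ says that whatever $k$ null variables contribute within model $S$ can be imitated in mean, with a smaller second moment, by an average of $k$ variables from $S$.

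**Theorem 2.4.** *For the $\ell_0$ penalty with any $\lambda>0$, $\kappa_S$ is positive, zero or negative according as $\eta_S<1$, $\eta_S=1$ or $\eta_S>1$. If $\eta_S\le1$, then $\kappa_S\ge(1-\eta_S)\sqrt\lambda$. For $S=\{j\}^c$, $\eta_S$ equals the index $\eta_j$ in (1.2).*

For a single coefficient, BIC is the best admissible penalty and the LASSO is the worst.

**Theorem 2.5.** *Let $\rho$ be admissible with threshold $\tau>0$.*

*(i) We have $\kappa_j\le\tau(1-\eta_j)/\sigma_j$. Equality holds for the $\ell_0$ penalty when $\eta_j\le1$.*

*(ii) If $\|\theta\|_1\le1$, then $\kappa_j\ge\tau(1-\|\theta\|_1)/\sigma_j$. For the LASSO, equality holds for every design.*

*(iii) If $\nu$ is the smallest eigenvalue of $G$, then $\sqrt\nu\,\|\theta\|_1\le\eta_j\le\|\theta\|_1$. If, after changing the signs of some predictors, $G^{-1}$ has no positive off-diagonal entry, then $\eta_j=\|\theta\|_1$.*

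Among admissible penalties with $\tau>0$, none reverses the $j$th sign when $\|\theta\|_1\le1$, and all can when $\eta_j>1$. In between, the LASSO can and BIC cannot. Gribonval and Nielsen (2007) proved a related extremal property of $\ell_1$ for exact sparse representations.

## 3 Asymptotic Properties

### 3.1 Arbitrary Dent Functions

We first ask whether some other dent could make the test valid in the linear model. Let $\pi_j=\sup_{\beta:\beta_j=0}\Pr_\beta(\tilde\beta_j\ne0)$.

**Theorem 3.1.** *Let $\rho$ be admissible with threshold $\tau>0$.*

*(i) If $\|\theta\|_1<1$, then $\pi_j\le2\Phi\{-\tau(1-\|\theta\|_1)/\sigma_j\}$.*

*(ii) If $\eta_j>1$, then $\pi_j\ge\Pr\{\chi_p^2<\tau^2(\eta_j-1)^2/(\eta_j+1)^2\}$.*

Hold $G$ fixed, take $\lambda=\ln n$, and let the dent vary arbitrarily with $n$. Selection consistency at $\beta=0$ forces $\tau\to\infty$, because $0$ is not a minimizer when the standard normal variable $\langle z,e_1\rangle$ exceeds $\tau$. By Proposition 2.1, every selection-consistent version of MIC has worst-case size tending to 0 if $\|\theta\|_1<1$, and to 1 if $\eta_j>1$.

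### 3.2 The Hyperbolic Tangent Dent in GLM

The recommended dent attains the best boundary that Theorem 3.1 allows. Let the $y_i$ be independent with densities $\exp\{y\,x_i^\top\beta-A(x_i^\top\beta)\}$ relative to a fixed measure, where $A$ is finite on $\mathbb R$. We condition on the design and assume that

$$
H_n(\beta)=\frac1n\sum_{i=1}^nA''(x_i^\top\beta)\,x_ix_i^\top\ \longrightarrow\ I(\beta)\succ0\quad\text{locally uniformly}. \tag{3.1}
$$

By the uniform strong law, (3.1) holds almost surely in linear, logistic and Poisson regression with i.i.d. nondegenerate sub-Gaussian predictors.

Let $B=\prod_kB_k$, where $B_k=\{0\}$ for $k\notin S$ and, for $k\in S$, $B_k$ is a compact interval that does not have 0 as an endpoint. The worst-case familywise error is

$$
\alpha_n=\sup_{\beta\in B}\Pr\nolimits_\beta\big(|W_j|>c_\alpha\text{ for some }j\notin S\big).
$$

For $\beta\in B$, put $Z=\{k:\beta_k=0\}$, and let $J(\beta)=[\{I(\beta)^{-1}\}_{ZZ}]^{-1}$ be the efficient information for these coordinates. Let $\eta(\beta)$ and $\kappa(\beta)$ be the values of $\eta_{S\cap Z}$ and $\kappa_{S\cap Z}$ for the Gram matrix $J(\beta)$ and the $\ell_0$ penalty with weight 1. Both are invariant under rescaling of coordinates, so $J(\beta)$ may be replaced by its correlation matrix.

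**Theorem 3.2.** *Assume (3.1) with $p$ fixed. Let $\lambda=\ln n$ and $w(\gamma)=\tanh(a_n\gamma^2)$, where $a_n\ln n/n\to\infty$.*

*(i) If $\eta(\beta)>1$ for some $\beta\in B$, then $\alpha_n\to1$.*

*(ii) Otherwise $\bar\kappa=\min_{\beta\in B}\kappa(\beta)$ is attained and*

$$
\alpha_n=n^{-\bar\kappa^2/2+o(1)}.
$$

*Moreover, $\bar\kappa>0$ if and only if $\eta(\beta)<1$ throughout $B$.*

*(iii) If $I(\beta)=G$ is constant and $0\in B$, only $\beta=0$ need be examined. In particular, for $S=\{j\}^c$ and $\eta_j\le1$,*

$$
\alpha_n=n^{-(1-\eta_j)^2/(2\sigma_j^2)+o(1)}. \tag{3.2}
$$

*The same statements hold for the probability that exact BIC selects a variable outside $S$.*

The condition on $a_n$ includes the order $a_n\asymp n$ suggested by the theory in Su et al. (2016). The nominal level $\alpha$ appears in none of the conclusions.

## 4 Examples

### 4.1 Tree-Structured Predictors

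Suppose that $G$ is the correlation matrix of a Gaussian Markov tree, and that the edges at $j$ have correlations $r_k$. Then $(G^{-1})_{jj}=1+\sum_kr_k^2/(1-r_k^2)$ and $(G^{-1})_{jk}=-r_k/(1-r_k^2)$ for neighbors $k$. Sign changes make all edge correlations positive, so Theorem 2.5(iii) applies and

$$
\frac{1-\eta_j}{\sigma_j}=\frac{1-\sum_k|r_k|/(1+|r_k|)}{\{1+\sum_kr_k^2/(1-r_k^2)\}^{1/2}}.
$$

The linear simulation in Su et al. (2016) uses the chain $G_{kl}=0.5^{|k-l|}$. At an interior coordinate the right side is $1/\sqrt{15}$. The test is therefore asymptotically valid, but its worst-case size is $n^{-1/30+o(1)}$, compared with $n^{-1/2+o(1)}$ for orthogonal predictors.

With four neighbors instead of two, and the same edge correlation, $\eta_j=8/7$. The worst-case size then tends to 1.

### 4.2 Comparison with the LASSO Condition

Take three predictors with common correlation $-r$, where $0<r<1/2$. By symmetry and convexity, the maximum in (1.2) is attained at a vector with equal entries. This gives

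$$
\eta_j=\frac{2r}{\sqrt{1-r}},\qquad \|\theta\|_1=\frac{2r}{1-r}.
$$

The LASSO can reverse a sign when $r>1/3$, whereas BIC can only when $r>(\sqrt{17}-1)/8\approx0.390$.

With several null variables, the order can be reversed. Let $p=5$, let the predictors in $S=\{1,2,3\}$ be orthonormal, and set $G_{k4}=-G_{k5}=0.1$ for $k\in S$ and $G_{45}=0.92$. This matrix is positive definite, and its LASSO index is $0.3$. For $v=e_4-e_5$, Cauchy–Schwarz gives

$$
\|Pv\|_{(2)}^2\ge\|Pv\|_1^2/2=0.18>0.16=\|v\|^2 .
$$

Hence $\eta_S>1$, and BIC makes false selections from some noise-free data although the LASSO never does.

### 4.3 Independent Predictors

Section 2 also applies when $p$ grows. Let $X$ be a standard Gaussian matrix with its columns rescaled to length $\sqrt n$, and let $p/\sqrt n\to\ell\in(0,\infty)$. The eigenvalues of $G$ and the scaling factors tend to 1 uniformly, in probability.

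Before rescaling, $\theta$ is conditionally $N\{0,(X_{-j}^\top X_{-j})^{-1}\}$. Thus $\sqrt n\,\theta$ is within Euclidean distance $o_p(\sqrt p)$ of a standard normal vector. By Theorem 2.5(iii), both $\|\theta\|_1$ and $\eta_j$ converge in probability to $\ell\sqrt{2/\pi}$. Reversal of a given sign therefore becomes possible at $p\sim\sqrt{\pi n/2}$, simultaneously for all admissible penalties with $\tau>0$.

### 4.4 The Diabetes Data

For `hdl`, Su et al. (2016) report a full-model estimate of $0.062$ with standard error $0.131$, a BIC estimate of $-0.179$, and an MIC p-value of $0.011$.

A subset minimizing $n\ln\mathrm{RSS}+|T|\ln n$ also minimizes $\mathrm{RSS}/\hat\sigma^2+|T|\ln n$, where $\hat\sigma^2$ is its own $\mathrm{RSS}/n$. This follows from concavity of the logarithm. By Theorems 2.3 and 2.4, the reported sign change thus implies $\eta_j>1$ for `hdl`. In this design, every version of (1.1) selects `hdl` from some noise-free data in which its coefficient is zero. The sign change identifies `hdl` as a coefficient to which Theorem 3.1(ii) applies.

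## 5 Discussion

Information criteria avoid the irrepresentable condition when the nonzero coefficients are assumed large. Without that assumption they have a condition of their own, $\eta_S<1$. Where it holds, selection is a conservative test, uniformly over the nuisance coefficients. Where $\eta_j>1$, several weak effects can be replaced by one absent variable, and no choice of dent prevents this.

The results have limits. They concern global minimizers and designs of full column rank, and the size calculations assume known dispersion. At the boundary $\eta=1$, we show that the size is $n^{-o(1)}$ but do not find its limit. The asymptotics are driven by $\ln n$, so the limits may be approached slowly. Finally, (1.2) is a convex program with exponentially many constraints, and we do not know an efficient method for evaluating it in general.

## APPENDIX: PROOFS

### A Proof of Proposition 2.1

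For $\gamma>0$, put $g=\sqrt n\,\gamma$ and $s=gw(\gamma)$. The map $g\mapsto s$ is a continuous increasing bijection of $(0,\infty)$. Hence $\rho$ is continuous and nondecreasing, and $\rho(s)/s=\lambda/g$ is decreasing. The last property gives subadditivity for positive arguments. Evenness and monotonicity extend it to all arguments.

With the other coordinates fixed, $s=\tilde b_j$ minimizes $(x-s)^2+\rho(s)$ for some real $x$. By symmetry, suppose that $s=gw>0$, where $w=w(\tilde\gamma_j)$. Comparison with $0$ gives $2x\ge s+\lambda/g$. Comparison with $x$ gives $(x-s)^2\le\lambda(1-w)$. Therefore

$$
\lambda/g\le gw+2\sqrt{\lambda(1-w)}.
$$

With $u=g/\sqrt\lambda$ and $t=\sqrt{1-w}$, this reads $1\le u^2(1-t^2)+2ut$. If $u\le1$, the right side is at most $2u(1-t)+2ut=2u$. Thus $u\ge1/2$. ∎

### B Proof of Theorem 2.2

We exchange $v$ for a random vector in $V_S$, in the spirit of Maurey's sampling argument (Pisier, 1981). Let $u\in V_S$ and $Qz=r$. Since $u$ and $v$ have disjoint supports,

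$$
F_z(u+v)=F_z(u)+f(v)-2\langle z-u,v\rangle .
$$

For any $\xi$ with $E\xi=Pv$, subadditivity gives

$$
M_z(0)\le EF_z(u+\xi)\le F_z(u)+Ef(\xi)-2\langle z-u,Pv\rangle .
$$

Subtract, use $\langle z-u,Qv\rangle=\langle r,v\rangle$, and optimize over $\xi$. The result is

$$
F_z(u+v)-M_z(0)\ge\Delta(v)-2\langle r,v\rangle . \tag{B.1}
$$

For the reverse inequality, $f_S$ is finite and convex, so it has a subgradient $2m\in V_S$ at $Pv$. Take $z=m+r$. For $u\in V_S$,

$$
F_z(u)\ge f_S(u)-2\langle m,u\rangle\ge f_S(Pv)-2\langle m,v\rangle .
$$

Consequently

$$
M_z(v)\le F_z(v)\le M_z(0)+\Delta(v)-2\langle r,v\rangle , \tag{B.2}
$$

which proves (i).

For $v\ne0$, we have $Qv\neq0$, and the right side of (B.1) is at least $2\|Qv\|(\kappa_S-\|r\|)$. This gives the first assertion of (ii) and the sufficiency in (iii).

If $t\ge0$ and $t>\kappa_S$, choose $v$ with $\Delta(v)<2t\|Qv\|$ and put $r=tQv/\|Qv\|$. Then (B.2) gives $M_z(v)<M_z(0)$. This completes (ii), and the case $t=0$ completes (iii). ∎

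### C Proof of Theorem 2.3

For $v=b_je_j$, we have $\|Qv\|=|b_j|\sigma_j$ and $\langle Qz,v\rangle=b_j\sigma_jt_j$. The stated inequality follows from (B.1).

Now suppose that $\kappa_j<0$. The function $s\mapsto\Delta(se_j)$ is even and lower semicontinuous. Since $\rho(s)\le(1+|s|)\rho(1)$, it is at least $\sigma_j^2s^2-O(1+|s|)$. It therefore attains a negative minimum at some $s>0$.

Put $v=se_j$ and take $m$ as in Appendix B. By (B.1) and (B.2) with $r=0$, the vector $v$ minimizes $F_m$, and no minimizer has $b_j=0$. It remains to break possible ties with minimizers of the opposite sign.

Let $b=u-s'e_j$ be such a minimizer, with $u\in V_S$ and $s'>0$. Put

$$
d=b-v,\qquad \omega=\frac{s}{s+s'},\qquad D=\sum_k\rho(b_k)-\rho(s).
$$

The point $\omega b+(1-\omega)v=\omega u$ has penalty no larger than that of $b$. Therefore

$$
F_m(v)\le F_m(\omega u)\le F_m(v)-\omega(1-\omega)\|d\|^2+(1-\omega)D,
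$$

so $D\ge\omega\|d\|^2$. Also, $F_m(b)=F_m(v)$ gives $2\langle d,v-m\rangle=-\|d\|^2-D$. Let $h=Pv-m$. Since $Qv=-\omega Qd$,

$$
2\langle d,h\rangle=2\langle d,v-m\rangle+2\omega\|Qd\|^2\le-(1-\omega)\|d\|^2<0. \tag{C.1}
$$

We claim that, for $z=m+\varepsilon h$ and all small $\varepsilon>0$,

$$
F_z(v)<\min_{b:\,b_j\le0}F_z(b). \tag{C.2}
$$

Otherwise, along some sequence $\varepsilon\downarrow0$, there are vectors $b^\varepsilon$ with $b_j^\varepsilon\le0$ and

$$
0\le F_m(b^\varepsilon)-F_m(v)\le2\varepsilon\langle b^\varepsilon-v,h\rangle .
$$

They are bounded because $F_m$ grows quadratically. Any limit point $b$ minimizes $F_m$, has $b_j<0$, and satisfies $\langle b-v,h\rangle\ge0$. This contradicts (C.1).

Both sides of (C.2) are finite concave functions of $z$, hence continuous. So (C.2) holds in a ball centered at a point of $V_S$. On the half of this ball where $z_j<0$, every minimizer has $b_j>0$. ∎

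### D Proof of Theorem 2.4

Mixing distributions shows that $\|u\|_{(k)}^2$ is jointly convex in $(u,k)$. It is nonincreasing in $k$, homogeneous of degree two in $u$, and equal to $\|u\|^2$ for $k\ge|S|$. Replacing $\xi$ by $\xi/\omega$ with probability $\omega$, and by $0$ otherwise, gives

$$
\|u\|^2_{(\omega k)}\le\|u\|^2_{(k)}/\omega,\qquad 0<\omega\le1. \tag{D.1}
$$

Thus it is finite and continuous. The maximum defining $\eta_S$ is attained, because it equals the maximum of $\|Pv\|_{(k)}$ over integers $1\le k\le|S^c|$ and unit vectors $v\in V_{S^c}$ with $\|v\|_0\le k$. By definition,

$$
f_S(u)=\inf_{k>0}\{\|u\|_{(k)}^2+\lambda k\}. \tag{D.2}
$$

Suppose that $\eta_S\le1$. By (D.1) and (D.2), $f_S(Pv)\le\eta_S^2\|v\|^2/\omega+\omega\lambda\|v\|_0$. Take $\omega=\eta_S$, or let $\omega\downarrow0$ if $\eta_S=0$. Then

$$
\Delta(v)\ge(1-\eta_S)f(v)\ge2(1-\eta_S)\sqrt\lambda\,\|v\|. \tag{D.3}
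$$

Since $\|Qv\|\le\|v\|$, it follows that $\kappa_S\ge(1-\eta_S)\sqrt\lambda$.

Suppose that $\eta_S\ge1$, and let $v$ attain it. The convex function $\psi(k)=\|Pv\|_{(k)}^2$ equals $\eta_S^2\|v\|^2$ at $k_0=\|v\|_0$, and takes the smaller value $\|Pv\|^2$ for large $k$. It therefore has a subgradient $-\ell<0$ at $k_0$. Choose $t$ with $t^2\ell=\lambda$. For $u=tPv$, the infimum in (D.2) is attained at $k_0$, so

$$
\Delta(tv)=t^2(1-\eta_S^2)\|v\|^2 .
$$

Together with (D.3), this determines the sign of $\kappa_S$ in all three cases.

For the last assertion, let $P_T$ denote the projection onto $V_T$, and put

$$
K=\{m\in V_S:\|P_Tm\|^2\le|T|\text{ for all nonempty }T\subset S\},\qquad N(u)=\max_{m\in K}\langle m,u\rangle .
$$

For $m\in K$ and $u\in V_S$,

$$
\langle m,u\rangle\le\|u\|_0^{1/2}\|u\|. \tag{D.4}
$$

Applying this to $\xi$ and using Cauchy–Schwarz gives $N(u)\le\|u\|_{(1)}$.

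Conversely, $K$ is the polar of the compact symmetric set

$$
\{a/\sqrt{|T|}:\ \emptyset\neq T\subset S,\ a\in V_T,\ \|a\|=1\}.
$$

By the bipolar theorem, $u=N(u)\sum_i\omega_ia_i/\sqrt{|T_i|}$ for some probability weights $\omega_i$. Let $\xi=N(u)\sqrt{|T_i|}\,a_i$ with probability $\omega_i/|T_i|$, and let $\xi=0$ otherwise. Then $E\xi=u$, $E\|\xi\|_0\le1$ and $E\|\xi\|^2=N(u)^2$. Hence $\|u\|_{(1)}=N(u)$.

For $S=\{j\}^c$, this gives $\eta_S=N(\theta)$. The substitution $c_k=\langle m,e_k\rangle$ turns it into (1.2). ∎

### E Proof of Theorem 2.5

We first show that

$$
f(u)\ge2\tau\langle m,u\rangle\qquad(m\in K,\ u\in V_S). \tag{E.1}
$$

By the definition of $\tau$ and monotonicity, $\rho(s)\ge2\tau|s|-s^2$ for $|s|<\tau$, and $\rho(s)\ge\tau^2$ otherwise. This lower bound is the exact continuous relaxation of $\ell_0$ studied by Soubies et al. (2015).

Form $\xi$ from $u$ by rounding, independently, each coordinate with $|u_k|<\tau$. Round it to $\tau\operatorname{sgn}(u_k)$ with probability $|u_k|/\tau$, and to $0$ otherwise. Then $E\xi=u$. Since $G$ has unit diagonal,

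$$
E\{\|\xi\|^2+\tau^2\|\xi\|_0\}=\|u\|^2+\sum_{|u_k|<\tau}(2\tau|u_k|-u_k^2)+\sum_{|u_k|\ge\tau}\tau^2\le f(u).
$$

By (D.4), the left side is at least $2\tau\langle m,u\rangle$. This proves (E.1).

(i) Inequality (E.1) gives $f_S(s\theta)\ge2\tau s\eta_j$ for $s>0$. Hence

$$
\kappa_j\le\inf_{s>0}\frac{s^2+\rho(s)-2\tau s\eta_j}{2s\sigma_j}=\frac{\tau(1-\eta_j)}{\sigma_j}.
$$

For the $\ell_0$ penalty with $\eta_j\le1$, (D.3) gives the reverse inequality.

(ii) Let $\xi=s\operatorname{sgn}(\theta_k)e_k$ with probability $|\theta_k|$, and let $\xi=0$ otherwise. This shows that $f_S(s\theta)\le\|\theta\|_1\{s^2+\rho(s)\}$, which gives the bound. For the LASSO, $\Delta(se_j)=\sigma_j^2s^2+2\tau|s|(1-\|\theta\|_1)$, which gives equality.

(iii) The singleton constraints in (1.2) give the upper bound. The feasible point $c=\sqrt\nu\operatorname{sgn}(\theta)$ gives the lower bound.

Sign changes of predictors affect neither index, so suppose that $G^{-1}$ has no positive off-diagonal entry. Then $\theta_k=-(G^{-1})_{jk}/(G^{-1})_{jj}\ge0$. Each $\Omega=G_{TT}^{-1}$ is a Schur complement of $G^{-1}$, and eliminating one coordinate at a time shows that it also has no positive off-diagonal entry. Since $\operatorname{tr}(\Omega G_{TT})=|T|$,

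$$
\mathbf 1^\top\Omega\mathbf 1-|T|=\sum_{k\ne l}\Omega_{kl}(1-G_{kl})\le0 .
$$

Thus $c=\mathbf 1$ is feasible and $\eta_j=\|\theta\|_1$. ∎

### F Proof of Theorem 3.1

Part (i) follows from (2.2) and Theorem 2.5(ii).

For (ii), choose $m\in K$ with $\langle m,e_j\rangle=\eta_j$. Put $\varepsilon=(\eta_j-1)/(\eta_j+1)$ and take $\sqrt n\,\beta=(1-\varepsilon)\tau m$, so that $\beta_j=0$. The event $\|z-\sqrt n\,\beta\|<\varepsilon\tau$ has the stated probability.

On this event, $\|P_Tz\|\le\tau\sqrt{|T|}$ for every nonempty $T\subset S$. Hence $Pz/\tau\in K$, and (E.1) gives $F_z\ge0$ on $V_S$. On the other hand,

$$
\langle z,e_j\rangle>\tau\{(1-\varepsilon)\eta_j-\varepsilon\}=\tau,
$$

so $F_z(se_j)<0$ for some $s>0$. Every minimizer therefore selects $j$. ∎

### G Proof of Theorem 3.2

Consider true parameters $\beta_n\to\beta_*$ in $B$. Write $I=I(\beta_*)$, use subscripts to indicate the matrix defining an inner product, and put

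$$
\delta=\sqrt{\lambda/n},\qquad \mu_n=\beta_n/\delta,\qquad \zeta_n=I^{-1}\nabla L(\beta_n)/\sqrt{n\lambda}.
$$

*Step 1: the local likelihood.* Taylor's formula gives

$$
-\frac2\lambda\{L(\beta_n+\delta h)-L(\beta_n)\}=q_n(h)-2\langle\zeta_n,h\rangle_I, \tag{G.1}
$$

where $q_n(h)=2\int_0^1(1-t)\,h^\top H_n(\beta_n+t\delta h)\,h\,dt$. The function $q_n$ is nonrandom and convex. By (3.1), it converges locally uniformly to $\|h\|_I^2$, and its Hessian is locally uniformly bounded.

Likelihood ratios have mean one, so $E\exp\{\lambda\langle\zeta_n,h\rangle_I\}=\exp\{\lambda q_n(h)/2\}$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that convergence of scaled log moment generating functions to a finite differentiable limit implies a large deviation principle, whose rate is the convex conjugate of that limit. Thus $\zeta_n$ satisfies a large deviation principle with speed $\ln n$ and rate $\|\cdot\|_I^2/2$.

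Steps 2 and 3 hold uniformly on the event $\|\zeta_n\|_I\le C$, for any fixed $C$ and all large $n$.

*Step 2: rejection equals selection.* Define $\phi(g\tanh g^2)=\tanh g^2$ for $g\ge0$, and put $c_n=\delta\sqrt{a_n}\to\infty$. Up to an additive constant, the MIC objective divided by $\lambda$ is (G.1) plus $\sum_k\phi(c_n|b_k|)$, where $b=\mu_n+h$.

Its value at $h=0$ is at most $p$. The convex function (G.1) vanishes at $0$ and exceeds $p$ on a sufficiently large fixed sphere, hence also outside it. So minimizers $\tilde h$ exist and are bounded. Write $\tilde b=\mu_n+\tilde h$.

If $0<|\tilde b_k|\le1$, setting this coordinate to zero changes (G.1) by at most $C_1|\tilde b_k|$, for a constant $C_1\ge1$. Minimality gives $\phi(c_n|\tilde b_k|)\le C_1|\tilde b_k|$. Put $c_0=1/(2C_1)$. Since $\phi(x)/x$ is decreasing, $|\tilde b_k|\le c_0$ would imply

$$
C_1\ge\phi(c_nc_0)/c_0\longrightarrow2C_1,
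$$

which is impossible. Every nonzero coordinate of $\tilde b$ therefore exceeds $c_0$ in absolute value.

We have $|\tilde\gamma_k|\ge|\tilde\beta_k|$ and $|\tilde\gamma_k-\tilde\beta_k|=O(a_n^{-1/2})$. In particular $\tilde\gamma$ is bounded, so by (3.1) each nonzero $|W_j|$ is at least a constant times $\sqrt{\ln n}$. Rejection and selection coincide.

*Step 3: reduction to BIC.* Let $Z$ be any set containing the zero coordinates of $\beta_*$. Outside $Z$, $|\mu_{nk}|\to\infty$. The MIC penalty is at most $\|b\|_0$ everywhere, and by Step 2 it is at least $\|\tilde b\|_0-o(1)$ at $\tilde b$. Hence $\tilde h$ minimizes

$$
\|h-\zeta_n\|_I^2+\|(\mu_n+h)_Z\|_0
$$

up to an error $o(1)$. Here it suffices to compare with exact minimizers of this function, which lie within $\sqrt p$ of $\zeta_n$.

Minimizing over $h_{Z^c}$ shows that $\tilde b_Z$ minimizes $F_{z_n}$ up to $o(1)$. In this objective the Gram matrix is $J=\{(I^{-1})_{ZZ}\}^{-1}$, the penalty is $\ell_0$ with weight 1, and $z_n=(\mu_n+\zeta_n)_Z$. Let $\kappa$ be its constant $\kappa_{S\cap Z}$.

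*Step 4: the upper bound.* Suppose that $\kappa\ge0$, and take $C>\kappa$. If a false rejection occurs and $\|\zeta_n\|_I\le C$, then $v=\tilde b_{S^c}$ has $\|Qv\|_J$ bounded away from zero, by Step 2. Since $(\mu_n)_Z\in V_{S\cap Z}$, we have $\|Qz_n\|_J\le\|(\zeta_n)_Z\|_J\le\|\zeta_n\|_I$. Now (B.1) and Step 3 give

$$
o(1)\ge2\|Qv\|_J(\kappa-\|\zeta_n\|_I).
$$

Every false rejection thus requires $\|\zeta_n\|_I\ge\kappa-o(1)$. By Step 1, its probability is at most $n^{-\kappa^2/2+o(1)}$.

*Step 5: the lower bound.* Fix $\beta_*\in B$, let $Z$ be its zero set, and take $t\ge0$ with $t>\kappa(\beta_*)$. Theorem 2.2 gives $z=m+r$, with $m\in V_{S\cap Z}$ and $\|r\|_J=t$, such that $\min F_z<M_z(0)$. By continuity, the gap is bounded away from zero near $z$.

Set $\beta_n=\beta_*+\delta m$, extending $m$ by zeros. This lies in $B$ for large $n$, because 0 is not an endpoint of any $B_k$ with $k\in S$. By the definition of $J$, the vector $r$ extends to some $\bar r\in\mathbb R^p$ with $\|\bar r\|_I=t$.

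By Steps 2 and 3, a false rejection occurs whenever $\zeta_n$ lies in a small fixed ball around $\bar r$. By Step 1, this has probability at least $n^{-t^2/2+o(1)}$, and probability tending to 1 if $t=0$.

*Step 6: conclusion.* If $\eta(\beta_*)>1$, Theorem 2.4 allows $t=0$ in Step 5. This proves (i).

Otherwise $\kappa(\beta)\ge0$ on $B$, and Step 5 gives

$$
\liminf_n\frac{\ln\alpha_n}{\ln n}\ge-\frac12\inf_{\beta\in B}\kappa(\beta)^2 .
$$

Choose $\beta_n\in B$ with rejection probability at least $\alpha_n/2$. Pass to a subsequence along which $\ln\alpha_n/\ln n$ tends to its upper limit and $\beta_n\to\beta_*$. Step 4, with $Z$ the zero set of $\beta_*$, bounds this upper limit by $-\kappa(\beta_*)^2/2$. So the limit exists and the infimum is attained at $\beta_*$. Theorem 2.4 gives the criterion for $\bar\kappa>0$, which proves (ii).

For (iii), use Step 5 at $\beta_*=0$ and Step 4 with $Z=\{1,\dots,p\}$. Formula (3.2) then follows from Theorem 2.5(i).

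For exact BIC, replace $\phi(c_n|s|)$ by $\mathbf 1\{s\neq0\}$ throughout and omit the discussion of $W_j$. ∎
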